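# A 1/3-Robust Algorithm for the Secretary Problem with Predictions and Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the secretary problem in which every candidate has a predicted value and the algorithm chooses the arrival-time distribution of the top-predicted candidate. For maximum multiplicative prediction error $\epsilon$, Kang Yiming (2026) obtained the competitive ratio $\max\{0.229,\frac{1-\epsilon}{1+\epsilon}\}$. The constant has since been raised to about $0.306$, but by algorithms that leave the order random, and for random order this value is optimal. We give an algorithm with competitive ratio $\max\{\frac13,\frac{1-\epsilon}{1+\epsilon}\}$. Scheduling a single candidate is therefore strictly more powerful than random order. We also prove that no consistent algorithm in this model is $0.365$-robust, so the classical constant $1/e$ cannot be recovered.

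## 1 INTRODUCTION

In the secretary problem, candidates are interviewed in random order and each must be hired or dismissed on the spot. Skipping an initial sample and then hiring the first candidate who beats all predecessors secures a $1/e$ fraction of the best value in expectation, and no larger constant is possible.

Suppose that a prediction $\hat v_i$ of each value $v_i$ is available in advance, with unknown error $\epsilon=\max_i|\hat v_i/v_i-1|$. An algorithm is then judged by three properties:

- **Consistency:** its competitive ratio is $1$ when $\epsilon=0$.
- **Robustness:** it is $c$-robust if its ratio is at least $c$ on every input.
- **Smoothness:** its ratio is at least $\frac{1-\epsilon}{1+\epsilon}$, which is the guarantee for hiring the top-predicted candidate.

Predictions can also be used to plan the interviews. Kang Yiming (2026) lets the algorithm schedule the top-predicted candidate and achieves all three properties with $c=0.229$. Karisani et al. (2026) reach $0.262$ with the same power. Both constants were then overtaken without any scheduling: Chen and Tang (2026) and Balkanski et al. (2026) showed that the optimal robustness of a consistent algorithm in random order is about $0.306$, and at most $0.307$. These results leave open whether scheduling helps at all.

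We show that it does. Theorem 1 achieves all three properties with $c=1/3$ in the model of Kang Yiming (2026). Theorem 2 shows that consistency in this model rules out $c=0.365<1/e$. We do not determine the optimal constant between these two bounds.

## 2 RELATED WORKS

### 2.1 Secretary problem

The cutoff rule goes back to Lindley (1961) and Dynkin (1963). We use its continuous-time form, due to Bruss (1984). Gravin, Sun and Tang (2023) show that, in the worst case, seeing numerical values is essentially no more useful than seeing comparisons. Our upper bound uses their theorem. Its hard instances are a finite analogue of the geometric prior on the number of candidates, which Bruss and Rogers (1991) analyze by an embedding in a larger process.

### 2.2 Secretary problem with predictions

Antoniadis et al. (2023) consider a prediction of the maximum value. Fujii and Yoshida (2023) introduced per-candidate predictions, together with the strategy of trusting them until an error is observed, and proved the ratio $\max\{0.215,\frac{1-\epsilon}{1+\epsilon}\}$. For random order, Balkanski et al. (2026) place the optimal robustness of consistent algorithms between $0.306$ and $0.307$. Chen and Tang (2026) characterize it as a constant $S^\star\approx0.306$ and attain $\max\{S^\star,\frac{1-\epsilon}{1+\epsilon}\}$.

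The work of Chen and Tang is the closest to ours, and we take several ideas from it:

- an early cutoff for values far above all predictions, analyzed by deleting those candidates;
- a later cutoff for an overestimated candidate who reveals the first error;
- early hiring once the top prediction has failed, analyzed by giving partial credit for near-best hires.

Comparing the current value with the predictions of candidates still to come also appears in the pegging algorithm of Balkanski, Ma and Maggiori (2024).

### 2.3 Selection with control of the order

For prophet inequalities, Bubna and Chiplunkar (2023) proved that a chosen order beats a random one. Karisani et al. (2026) ask whether the same is true for secretaries with predictions. Their model allows any order, so our algorithm is valid in it and answers the question affirmatively. They also ask whether consistency limits robustness when the order is chosen. Theorem 2 answers this for algorithms that, like theirs, move only the top-predicted candidate.

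From Kang Yiming (2026) we take the idea of placing probability mass at the end of the sample and at time $1$, and that of deriving value thresholds from lower predictions.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Candidates and values.** There are $n\ge2$ candidates with unknown values $v_i>0$, labeled so that $\hat v_1\ge\dots\ge\hat v_n>0$. Ties in value are broken by label. The best candidate is $i^*$, with value $v^*$. A candidate is a *record* if it is better than everyone who arrived earlier.

**Mistakes.** Put $L_i=\frac23\hat v_i$ and $U_i=2\hat v_i=3L_i$. Candidate $i$ is *low* if $v_i<L_i$, *high* if $v_i>U_i$, and *accurate* otherwise. Low and high candidates are *mistakes*. There are no mistakes exactly when $\epsilon\le\frac12$. A candidate is *large* if its value exceeds $U_1$, so every large candidate is high.

**Arrival process.** Each candidate $i\ge2$ arrives at an independent uniform time $t_i\in[0,1]$. Candidate $1$ arrives at an independent time $T$ whose distribution the algorithm chooses. An arrival reveals the time, the label and the value, and the decision on that candidate is final. We ignore events of probability zero.

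**Objective.** For a fixed input, $\rho$ denotes the expected value hired divided by $v^*$. Hiring nobody yields zero. We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$.

## 4 ALGORITHM MOTIVATION

Consistency forces two decisions. While everything observed matches the predictions, the algorithm must reject all candidates before candidate $1$, and it must then hire candidate $1$. An early $T$ is thus harmful when a large candidate is yet to come. A late $T$ is harmful when candidate $1$ is the only mistake.

**When to interview candidate 1.** We start from a uniform time, so that candidate $1$ can be analyzed like any other when its prediction is wrong, and make two changes. If the time falls in the sample $[0,\frac14]$, we postpone it to the end of the sample. The sample is unchanged, but all its mistakes are now seen before candidate $1$ can force a hire. In addition, with probability $\frac19$ we interview candidate $1$ last.

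**When candidate 1 is low.** The later schedule leaves less time to recover from a wrong top prediction, and two rules make up for this. The first hires a record early if its value reaches $L_j$ for every candidate $j$ still to come. The second applies when candidate $1$ fails late, and settles for any value of at least $L_2$, record or not. If $i^*$ is accurate, anyone hired before $i^*$ by these rules is worth at least $v^*/3$.

## 5 ALGORITHM

**Algorithm 1.**

*Schedule.* With probability $\frac89$ draw $t_1$ uniformly from $[0,1]$, and otherwise set $t_1=1$. Interview candidate $1$ at time $T=\max\{t_1,\frac14\}$.

*Selection.* When $i$ arrives, let $M_i$ be the set of mistakes seen so far, including $i$ if it is one. Let $\tau_i=\frac35$ if $M_i=\{j\}$ for a low candidate $j\in\{1,i\}$, and let $\tau_i=\frac12$ otherwise. Hire the first candidate $i$ that satisfies one of the following rules.

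- **R1.** $i=1$ is accurate, and either $M_i=\emptyset$, or else $t_1>\frac12$ and no large candidate has arrived.
- **R2.** $i$ is a large record and $t_i>\frac14$.
- **R3.** $i$ is a record, $M_i\ne\emptyset$ and $t_i>\tau_i$.
- **R4.** $i$ is a record, candidate $1$ is low and arrived before $i$, and $v_i\ge L_j$ for every $j$ that did not arrive before $i$, including $j=i$.
- **R5.** Candidate $1$ is low, $t_1>\frac35$, $M_i=\{1\}$ and $v_i\ge L_2$.

## 6 ANALYSIS OF THE COMPETITIVE RATIO

**Theorem 1.** *On every input, Algorithm 1 achieves*
$$\rho\ge\max\Big\{\frac13,\ \frac{1-\epsilon}{1+\epsilon}\Big\}.$$

*Proof.* Lemma 2 handles $\epsilon\le\frac12$. For $\epsilon>\frac12$ there is a mistake, and it suffices to show $\rho\ge\frac13$. Lemma 3 does so when some candidate is large. Otherwise candidate $1$ is accurate (Lemma 4) or low. In the latter case $i^*$ is low (Lemma 5), high (Lemma 7) or accurate (Lemmas 8 and 9). □

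We call $t_i$ the *clock* of candidate $i$ and write $t^*=t_{i^*}$. Clocks are arrival times, except when $t_1<\frac14$. For $t>\frac14$, the candidates arriving before time $t$ are exactly those with clocks below $t$. The schedule gives $\Pr[T>t]=1-\frac{8t}9$ for $\frac14\le t<1$, and
$$\mathbb E[T;T\le\tfrac12]=\tfrac5{36},\qquad \mathbb E[1-T]=\tfrac5{12},\qquad \mathbb E[(1-T)^2]=\tfrac14. \tag{1}$$

Let $h(x)=x\ln(1/x)$. This function is concave, $h(\frac14)=h(\frac12)>0.3465$, and
$$\int_0^{3/5}h(\max\{x,\tfrac14\})\,dx=\tfrac{119}{1600}+\tfrac{\ln2}{16}+\tfrac9{50}\ln\tfrac53>0.2096. \tag{2}$$
Finally, put
$$F_m(t)=1-(1-t)^m,\qquad J_m=\int_{1/2}^1\frac{F_m(t)}{2t}\,dt .$$
The quotient $F_m(t)/t$ is nonincreasing in $t$. The sequence $J_m$ is increasing, with $J_0=0$, $J_1=\frac14$, $J_2=\frac5{16}$ and $J_3=\frac13$.

The following standard facts are used throughout.

**Lemma 1.** *Let $C$ be a set of candidates and let $\frac14\le x<t\le1$. Condition on the clocks outside $C$ and on the set $A=\{i\in C:t_i<t\}$.*

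*(a) The clocks in $A$ are independent and uniform on $[0,t]$.*

*(b) With probability at least $x/t$, no member of $C$ is a record in $(x,t)$. This remains true if we also condition on some member of a given subset of $C$ having its clock below a given $x'\le x$.*

*Moreover, among $k$ candidates with independent uniform clocks, the first record after $x$ is the best of them with probability*
$$Q_k(x)=\frac{(1-x)^k}{k}+x\sum_{j=1}^{k-1}\frac{(1-x)^j}{j}\ \ge\ h(x).$$

*Proof.* Every clock, including $t_1$, has constant density on $[0,1)$, which gives (a). Part (b) is trivial if $A$ is empty. Otherwise it suffices that the best member of $A$ has clock at most $x$, which has probability $x/t$. Given the other clocks, the additional condition either does not depend on this clock or forces it below $x'$. For the last claim, conditioning on the clock of the best candidate gives
$$Q_k(x)=\int_x^1\Big[(1-t)^{k-1}+F_{k-1}(t)\frac xt\Big]dt\ge\int_x^1\frac xt\,dt. \qquad\square$$

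**Lemma 2 (no mistakes).** *If $\epsilon\le\frac12$, then $\rho\ge\frac{1-\epsilon}{1+\epsilon}\ge\frac13$.*

*Proof.* Only R1 can apply, and it hires candidate $1$. Its value satisfies $(1+\epsilon)v_1\ge\hat v_1\ge\hat v_{i^*}\ge(1-\epsilon)v^*$. □

### 6.1 Some Candidate Is Large

**Lemma 3 (Case 1).** *If some candidate is large, $i^*$ is hired with probability at least $\frac13$.*

*Proof.* Suppose first that candidate $1$ is large. Then only records with clocks above $\frac14$ are hired, and $i^*$ qualifies whenever $t^*>\frac14$. By Lemma 1, the success probability is at least $h(\frac14)$ when $t_1$ is uniform. When $t_1=1$, it is at least $h(\frac14)$ if $i^*\ne1$ and at least $\frac14$ if $i^*=1$. The total is at least $\frac89h(\frac14)+\frac1{36}>0.335$.

Now suppose that there are $k\ge1$ large candidates and that candidate $1$ is not among them. Consider the run in which the large candidates never arrive. Let $D\ge\frac14$ be the time at which this run hires, with $D=1$ if it hires nobody. Then $D$ is independent of the clocks of the large candidates.

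The true run agrees with this run until the first large arrival. If it has not stopped by then, it hires precisely the first large record after $\frac14$. It therefore departs from that cutoff rule only when all large candidates arrive after $D$, in which case the cutoff rule would succeed with probability $1/k$. Hence
$$\Pr[i^*\text{ is hired}]=Q_k(\tfrac14)-\tfrac1k\,\mathbb E[(1-D)^k]. \tag{3}$$

We claim that
$$\mathbb E[1-D]\le\tfrac5{12},\qquad \mathbb E[(1-D)^2]\le\tfrac14. \tag{4}$$
Let $\Delta(t)=\Pr[D\le t]-\Pr[T\le t]$. By (1), it is enough to show that $\int_0^1\Delta(t)\,dt\le0$ and $\int_0^1(1-t)\Delta(t)\,dt\le0$. For $t\le\frac12$ we have $\Delta(t)\le0$, since R1 and R4 both need candidate $1$ to have arrived. Let $\frac12<t<1$.

- **Candidate 1 is low.** Nobody is hired by time $t$ if $T\le\frac12$ and there is no record in $(T,t)$. The same holds if $T>t$ and there is no record in $(\frac12,t)$. Thus
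$$-\Delta(t)\ge\frac5{36t}+\Big(1-\frac{8t}9\Big)\Big(\frac1{2t}-1\Big)=\frac{32t^2-52t+23}{36t}>0 .$$

- **Candidate 1 is accurate.** Let $m$ be the number of mistakes that are not large, and put $\kappa=2F_m(\frac12)$. The event $D\le t<T$ requires a mistake before $t$ and a record in $(\frac12,t)$. The event $T\le t<D$ occurs if a mistake precedes $T\le\frac12$ and there is no record in $(\frac12,t)$. Lemma 1 and the monotonicity of $F_m(t)/t$ give
$$\begin{aligned}\Delta(t)&\le\Big(1-\frac{8t}9\Big)F_m(t)\Big(1-\frac1{2t}\Big)-\frac{\mathbb E[F_m(T);T\le\frac12]}{2t}\\&\le\kappa\Big[\Big(1-\frac{8t}9\Big)\Big(t-\frac12\Big)-\frac5{72t}\Big].\end{aligned}$$
Over $[\frac12,1]$ the bracket integrates to $\frac7{216}-\frac5{72}\ln2<0$. With weight $1-t$ it integrates to $\frac1{144}-\frac5{72}(\ln2-\frac12)<0$.

This proves (4). For $k=1$, the probability (3) is at least $\frac34-\frac5{12}=\frac13$. For $k\ge2$ we have $\mathbb E[(1-D)^k]\le\frac14(\frac34)^{k-2}$, so (3) is at least
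$$a_k=\frac{5}{9k}\Big(\frac34\Big)^k+\frac14\sum_{j=1}^{k-1}\frac1j\Big(\frac34\Big)^j .$$
Since $a_{k+1}-a_k=(\frac34)^k\frac{4k-11}{36k(k+1)}$, the minimum is $a_3=\frac{43}{128}>\frac13$. □

### 6.2 Candidate 1 Is Accurate

**Lemma 4 (Case 2).** *If nobody is large and candidate $1$ is accurate, then $\rho\ge\frac13$.*

*Proof.* Only R1 and R3 can apply. Since $v_1\ge L_1$, we have $v_1\ge v^*/3$, and $i^*$ is not low.

If $i^*=1$, it is hired whenever $T>\frac12$ and there is no record in $(\frac12,T)$. This has probability at least $\frac89h(\frac12)+\frac1{18}>\frac13$.

Otherwise, condition on $T$ and let $m$ count the mistakes other than $i^*$. Let $p$ and $p^*$ be the probabilities of hiring somebody, and of hiring $i^*$, before time $T$. If $T>\frac12$, candidate $1$ is hired whenever it is reached, so the conditional ratio is at least $\frac13+p^*-\frac p3$.

- **$i^*$ is accurate.** For $T>\frac12$,
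$$p^*\ge\int_{1/2}^T\frac{F_m(t)}{2t}\,dt\ge\frac12F_m(T)\Big(1-\frac1{2T}\Big)\ge\frac p2 .$$
For $T\le\frac12$, candidate $1$ is hired with probability $1-F_m(T)$. By Lemma 1(b), $i^*$ is hired with probability at least $F_m(T)h(\frac12)$. In both ranges the conditional ratio is at least $\frac13$.

- **$i^*$ is high.** For $T>\frac12$ we have $p^*-\frac p3\ge\xi(T)$, where $\xi(T)=\frac12\ln(2T)-\frac13(1-\frac1{2T})$. For $T\le\frac12$ the conditional ratio is at least
$$(1-F_m(T))\frac{1-T}3+F_m(T)h(\tfrac12)\ge\frac{1-T}3 .$$
Averaging over $T$ gives
$$\rho\ge\frac13-\frac5{108}+\frac89\Big(\frac23\ln2-\frac5{12}\Big)+\frac19\Big(\frac{\ln2}2-\frac16\Big)>0.347. \qquad\square$$

### 6.3 Candidate 1 Is Low

Throughout this subsection nobody is large and candidate $1$ is low, so only R3, R4 and R5 can apply. An *extra mistake* is a mistake other than $1$ and $i^*$. Let $m$ be their number.

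**Lemma 5 (Case 3: $i^*$ is low).** *If $i^*$ is low, it is hired with probability at least $\frac13$.*

*Proof.* Only R3 can hire before $i^*$ arrives. This is clear if $i^*=1$, and otherwise it follows from $v^*<L_{i^*}\le L_2$. If $t^*>\frac12$, an extra mistake precedes $i^*$, and there is no record in $(\frac12,t^*)$, then $i^*$ is hired. For a uniform $t^*$ this contributes $J_m$. We add the contribution of runs in which no extra mistake precedes $i^*$.

- **$i^*=1$.** In such runs nobody is hired earlier, and $i^*$ is hired if $t^*>\frac35$. When $t_1=1$, the success probability is at least $\frac12$ for every $m$. The total is at least
$$\frac89\Big(J_m+\frac{(2/5)^{m+1}}{m+1}\Big)+\frac1{18}.$$
The expression in parentheses is $0.4$ for $m=0$, is $0.33$ for $m=1$, and exceeds $\frac5{16}$ for $m\ge2$. So the total is at least $\frac89\cdot\frac5{16}+\frac1{18}=\frac13$.

- **$i^*\ne1$.** In such runs an earlier hire requires $t_1<t^*$ and a record in $(\frac35,t^*)$. Also, $i^*$ satisfies R3 if $t^*>\frac35$ or $t^*>\max\{t_1,\frac12\}$. The total is at least
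$$J_m+\int_{1/2}^{3/5}(1-t)^m\,\frac{8t}9\,dt+\int_{3/5}^1(1-t)^m\Big(1-\frac89\Big(t-\frac35\Big)\Big)dt .$$
For $m=0,1,2$ this exceeds $0.377$, $0.342$ and $0.341$, respectively. For $m\ge3$ we have $J_m\ge\frac13$. □

From now on $i^*$ is not low, so $i^*\ne1$. Define
$$Z=\{1\}\cup\{j:L_j>v^*\},\qquad \varphi=\min\Big\{\tfrac12,\ \max\big\{\tfrac14,\ \max_{j\in Z}t_j\big\}\Big\}.$$
All members of $Z$ are low, so $i^*\notin Z$ and $|Z|\le m+1$. A candidate can satisfy R4 only if all of $Z$ arrived before it. For $i^*$ this condition is also sufficient.

Let $\ell$ be the clock of the best candidate among those with clocks below $t^*$, and let $\ell=0$ if there is none. Call an event $W\subseteq\{t^*>\frac12\}$ *safe* if, on $W$:

1. $i^*$ satisfies R3 or R4;
2. no candidate arriving in $(\frac12,t^*)$ satisfies R3 or R4.

The second condition holds automatically when $\ell\le\frac12$. The next lemma shows that early hiring by R4 costs nothing on average, and it bounds the cost of R5.

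**Lemma 6.** *Let $W$ be safe. Then $\Pr[i^*\text{ is hired}]\ge\Pr[W]-\delta$ in each of the following situations:*

*(a) $v^*<L_2$, with $\delta=0$;*

*(b) $m\ge1$ and $\ell\le\frac12$ on $W$, with $\delta=0.0114$.*

*Proof.* On $W$, the algorithm hires $i^*$ unless R4 or R5 hires someone earlier.

*Rule R4.* Suppose that $W$ occurs and R4 hires a candidate $i$ before $i^*$. Then $\varphi<t_i\le\frac12$. Every later record also satisfies R4, so safety gives $\varphi<\ell\le\frac12$. The loss is therefore confined to the event
$$X=\{t^*>\tfrac12,\ \varphi<\ell\le\tfrac12\}.$$
On the other hand, R4 hires $i^*$ on the event $X'=\{\ell\le\varphi<t^*\le\frac12\}$, which is disjoint from $W$.

Condition on $t^*=t$ and on the set of candidates with smaller clocks. Neither event occurs if this set is empty. If its best member is in $Z$, then $\ell\le\frac12$ implies $\ell\le\varphi$. Otherwise $\ell$ is uniform on $[0,t]$ and independent of $\varphi$. It follows that
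$$\begin{aligned}\Pr[X']-\Pr[X]&\ge\int_{1/4}^{1/2}\frac{\mathbb E[\varphi;\varphi<t]}t\,dt-\int_{1/2}^1\frac{\mathbb E[\frac12-\varphi]}t\,dt\\&=\mathbb E[h(\varphi)]-h(\tfrac12).\end{aligned}$$
This is nonnegative because $\varphi\in[\frac14,\frac12]$.

*Rule R5.* In situation (a) this rule never applies. In situation (b), fix an extra mistake $u$. If $W$ occurs and R5 hires before $i^*$, then $\frac35<t_1<t^*$, $t_u>t_1$ and $\ell\le\frac12$. Given such clocks for $1$, $u$ and $i^*$, the best predecessor of $i^*$ must be some other candidate, and $\ell\le\frac12$ has probability at most $1/(2t^*)$. The loss is thus at most
$$\frac89\int_{3/5}^1(1-x)\int_x^1\frac{dt}{2t}\,dx=\frac49\Big(\frac6{25}-\frac{21}{50}\ln\frac53\Big)<0.0114. \qquad\square$$

**Lemma 7 (Case 4: $i^*$ is high).** *If $i^*$ is high, it is hired with probability greater than $\frac13$.*

*Proof.* Here $i^*$ satisfies R3 whenever $t^*>\frac12$. If $m\ge1$, apply Lemma 6(b) to $W=\{\ell\le\frac12<t^*\}$. The success probability is at least $h(\frac12)-0.0114>0.335$.

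If $m=0$, then $Z=\{1\}$. The algorithm hires $i^*$ if $\frac12<t^*<T$, which has probability $\frac16$. It also does so if $T\le\frac35$ and $i^*$ is the first record after $T$. By (2), the total is at least $\frac16+\frac89\cdot0.2096>0.352$. □

**Lemma 8 (Case 5: $i^*$ is accurate, $m\ge1$).** *In this case $\rho\ge\frac13$.*

*Proof.* Let
$$\Phi=\Pr[\varphi<t^*\le\tfrac12]=\frac89\int_{1/4}^{1/2}t^{|Z|}\,dt .$$
For $|Z|=1,2,3$ this equals $\frac1{12}$, $\frac7{216}$ and $\frac5{384}$. We first show that, for $W$ and $\delta$ as in Lemma 6,
$$\rho\ge\Pr[W]+\min\Big\{\Phi,\ \frac13\Big(\Phi+\frac1{18}-2\delta\Big)\Big\}. \tag{5}$$

Call a candidate *valuable* if its value is at least $v^*/3$. Anyone hired by R4 or R5 before $i^*$ has value at least $L_{i^*}$ and is therefore valuable. So the hire is valuable on each of the disjoint events $W$ and $\{\varphi<t^*\le\frac12\}$. Let $y$ be the second-best candidate. If $y$ is not valuable, a valuable hire must be $i^*$, and (5) follows.

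Suppose that $y$ is valuable, and fix an extra mistake $u$. Put $u'=u$ if $y\ne u$, and $u'=1$ if $y=u$. Let $Y$ be the event that $t_1<1$, that $\max\{\frac12,t_{u'}\}<t_y<t^*$, and that there is no record in $(\frac12,t_y)$. On $Y$ we have $\tau_y=\frac12$, and $y$ satisfies R3. Hence $Y$ is disjoint from the two events above. On $Y$ the algorithm hires $y$, or hires earlier by R4 or R5, so the hire is again valuable. By Lemma 1,
$$\Pr[Y]\ge\frac89\int_{1/2}^1(1-t)\,t\,\frac1{2t}\,dt=\frac1{18}.$$
Now (5) follows from Lemma 6 and the inequality
$$\rho\ge\tfrac23\Pr[i^*\text{ is hired}]+\tfrac13\Pr[\text{the hire is valuable}].$$

It remains to choose $W$. In the first three cases below, $W$ consists of the outcomes with $\ell\le\frac12<t^*$ that meet the stated condition, and $\delta=0.0114$.

- **$m\ge3$.** Require that an extra mistake precede $i^*$. Then $\Pr[W]=J_m\ge\frac13$, and the minimum in (5) is nonnegative.

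- **$m=2$.** Require that an extra mistake precede $i^*$, or that $t^*>\max\{t_1,\frac35\}$. Then
$$\Pr[W]=J_2+\frac49\int_{3/5}^1(1-t)^2dt=\frac5{16}+\frac{32}{3375}.$$
The minimum in (5) is at least $\frac5{384}$, so $\rho>0.334$.

- **$m=1$ and $Z=\{1\}$.** Require that the extra mistake or candidate $1$ precede $i^*$. In the latter case $i^*$ satisfies R4. Then $\Pr[W]=\frac14+\frac1{18}$ and $\Phi=\frac1{12}$, so $\rho>0.344$.

In the last case, **$m=1$ and $Z=\{1,u\}$**. Then $u$ is low and $v^*<L_2$, so we may take $\delta=0$. Put $\omega(x)=\min\{\frac35,\max\{\frac12,x\}\}$. Let $W$ be the event that $t^*>\frac12$ and one of the following holds:

1. $u$ precedes $i^*$, is not its best predecessor, and $\ell\le\omega(t_u)$;
2. $u$ is the best predecessor of $i^*$, and $\ell\le\omega(t_1)$;
3. $u$ does not precede $i^*$, candidate $1$ does, and $\ell\le\frac35<t^*$.

In each case $i^*$ satisfies R3. Any record $i$ in $(\frac12,t^*)$ has $t_i\le\ell\le\frac35$. Either it precedes $u$, so that $M_i\subseteq\{1\}$, or it is $u$ and precedes candidate $1$, so that $M_i=\{i\}$. It therefore satisfies neither R3 nor R4, and $W$ is safe.

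Condition on $t^*=t$ and on a set of predecessors containing $u$, and put $\mu(t)=\frac1t\int_0^t\omega(x)\,dx$. If $u$ is not the best predecessor, condition 1 has probability $\mu(t)/t$. If it is, condition 2 has the same probability when candidate $1$ is a predecessor, and probability at least $\omega(t)/t\ge\mu(t)/t$ when it is not. Since $u$ is a predecessor with probability $t$,
$$\begin{aligned}\Pr[W]&\ge\int_{1/2}^1\mu(t)\,dt+\int_{3/5}^1(1-t)\,\frac{8t}9\cdot\frac3{5t}\,dt\\&=\frac{107}{400}+\frac18\ln\frac65-\frac{11}{200}\ln\frac53+\frac{16}{375}>0.3048 .\end{aligned}$$
The minimum in (5) is $\frac{19}{648}>0.0293$, so $\rho>0.334$. □

**Lemma 9 (Case 6: $i^*$ is accurate, $m=0$).** *If candidate $1$ is low and is the only mistake, then $\rho\ge\frac13$.*

*Proof.* Nobody is hired before time $T$, and candidate $1$ is rejected if $T\le\frac35$. Since $v^*\le U_2$, every value of at least $L_2$ is at least $v^*/3$. Every record after $T$ with such a value satisfies R4.

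Suppose that $v_1\ge L_2$. If $T>\frac35$, then R5 hires candidate $1$. If $T\le\frac35$, the first record after $T$ is hired, and the conditional ratio is at least $\frac23h(T)+\frac13(1-T)$. This concave function exceeds $\frac13$ at both $T=\frac14$ and $T=\frac35$, and hence in between.

Now suppose that $v_1<L_2$. Let $G=\{i:v_i\ge L_2\}$, which contains candidates $2$ and $i^*$, and let $g=|G|$. Assign score $1$ to $i^*$, score $\frac13$ to the rest of $G$, and score $0$ to everyone else. The expected score is a lower bound on $\rho$. A uniformly random member of $G$ has expected score $\frac{g+2}{3g}$.

Consider the idealized algorithm that follows our rules but never hires outside $G$. For $T\le\frac35$ it hires the first record of $G$ after $T$, with expected score $\frac23Q_g(T)+\frac13Q_1(T)$. For $T>\frac35$ it hires the first member of $G$ after $T$, with expected score $(1-T^g)\frac{g+2}{3g}$.

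The true algorithm can hire outside $G$ only by R3. Indeed, R4 requires a value of at least $L_2$ until candidate $2$ has arrived, and all later records lie in $G$. Let $\eta$ be the first arrival time in $G$. A hire outside $G$ requires $t_1<\eta$ and a record in $(\frac35,\eta)$. By Lemma 1 this event has probability
$$\frac89\,\mathbb E\big[\max\{\eta-\tfrac35,0\}\big]=\frac89\cdot\frac{(2/5)^{g+1}}{g+1}.$$
On this event the idealized algorithm hires the first member of $G$, which is uniformly random. Altogether
$$\tfrac98\,\rho\ge\tfrac23q_g+\tfrac13q_1+r_g,$$
where
$$q_g=\int_0^{3/5}Q_g(\max\{x,\tfrac14\})\,dx,\qquad r_g=\frac{g+2}{3g}\Big(\frac25-\frac{1-(3/5)^{g+1}+(2/5)^{g+1}}{g+1}\Big).$$

We have $Q_1(x)=1-x$, $Q_2(x)=\frac12(1-x^2)$ and $Q_3(x)=\frac13+\frac x2-x^2+\frac{x^3}6$. For $g\ge4$ we bound $q_g$ by (2). For $g\ge5$ we use $r_g\ge\frac13\big(\frac25-\frac{g+6}{5g(g+1)}\big)$, whose right side increases with $g$. This gives the following lower bounds.

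| $g$ | $q_g$ | $r_g$ | $\frac23q_g+\frac13q_1+r_g$ |
|---|---|---|---|
| $1$ | $0.38875$ | $0$ | $0.388$ |
| $2$ | $0.2587$ | $0.0782$ | $0.380$ |
| $3$ | $0.2290$ | $0.0977$ | $0.379$ |
| $4$ | $0.2096$ | $0.1067$ | $0.376$ |
| $\ge5$ | $0.2096$ | $0.1088$ | $0.378$ |

Every entry in the last column exceeds $\frac38$, so $\rho>\frac13$. □

### 6.4 The Worst Case

The constant $\frac13$ is exact for Algorithm 1. Let all predictions be correct except that of one candidate other than $1$, whose value tends to infinity. This candidate is hired exactly when it arrives in $(\frac14,T)$, which has probability $\mathbb E[T]-\frac14=\frac13$.

## 7 LIMITS OF SCHEDULING ONE CANDIDATE

**Theorem 2.** *In the model of Section 3, if a consistent randomized algorithm is $c$-robust for all $n$, then*
$$\frac{9c}{10}+\frac1{10}\ln\frac1{1-9c/10}\le\frac1e .$$
*In particular, $c<0.365$.*

We use the following consequence of Theorem 1.1 of Gravin, Sun and Tang (2023) and the classical solution of the secretary problem.

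**Fact.** *For every $\gamma>0$ and every sufficiently large $K$, there is a distribution over $K$-element sets of positive integers with the following property. If a set is drawn from it and shown in uniformly random order, no randomized stopping rule that sees the numbers stops at the largest with probability above $1/e+\gamma$.*

*Proof of Theorem 2.* Assume $c>0$. Fix $\gamma>0$, take a sufficiently large $K=10a$ with $a$ an integer, and let $n=9a+1$. Take a large $H$ and put $c'=c-1/H$. The predictions are $\hat v_1=2$, $\hat v_2=1$ and $\hat v_i=1/H$ for $i\ge3$. By consistency, as long as all observed values equal their predictions, the algorithm rejects everyone before candidate $1$ and then hires candidate $1$.

*Candidate 1 cannot be too late.* Let $v_1=1/H$, and let all other predictions be correct. Candidate $2$ can be hired only if $t_2>T$, and any other hire is worth $1/H$. Robustness gives $\mathbb E[1-T]\ge c'$.

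*A stopping rule for the numbers in the Fact.* Draw $T$ and $t_2,\dots,t_n$. Skip the first $a$ numbers, and assign the remaining $9a$ to candidates $2,\dots,n$ in order of arrival. Call a candidate *raised* if its number $z$ exceeds all skipped numbers, and give it the value $2H^z$. All other candidates, including candidate $1$, receive their predicted values. The stopping rule has two cases.

- If a raised candidate precedes candidate $1$, simulate the algorithm and stop at the number of the raised candidate it hires, if any.
- Otherwise, stop at the first raised candidate.

Because the numbers come in uniformly random order, the resulting assignment of values to labels is independent of the arrival times. Robustness therefore applies conditionally on this assignment. With probability $\frac9{10}$ the largest number is not skipped. Its candidate is then worth at least $H$ times any other, so it is hired with probability at least $c'$. By consistency, this can happen only in the first case. That case thus contributes at least $\frac9{10}c'$ to the probability of stopping at the largest number.

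For the second case, let $N$ be the number of candidates arriving before $T$. It is independent of the numbers. This case occurs, and the rule succeeds, if the largest number is at a position $j>a+N$ and the largest of the first $j-1$ numbers was skipped. Given $N$, the probability of this is
$$\sum_{j=a+N+1}^K\frac1K\cdot\frac a{j-1}\ge\frac1{10}\ln\frac K{a+N}.$$
Since $\mathbb E[N]=9a\,\mathbb E[T]\le9a(1-c')$, Jensen's inequality and the Fact give
$$\frac{9c'}{10}+\frac1{10}\ln\frac1{1-9c'/10}\le\frac1e+\gamma .$$
Letting $H\to\infty$ and $\gamma\to0$ proves the inequality. Its left side is increasing in $c$ and exceeds $0.3683>1/e$ at $c=0.365$. □

The optimal robustness of a consistent algorithm that schedules only the top-predicted candidate therefore lies in $[\frac13,0.365)$. The upper bound uses the uniform arrival of candidate $2$, so it does not cover algorithms that choose the entire order. Whether such algorithms can be both consistent and $1/e$-robust remains open.
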